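# Extremality for Gallager's Function $E_0$ Through Two and Three Prescribed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gallager's $E_0$ function for binary input discrete memoryless channels under the uniform input distribution. Among the channels whose $E_0$ curves pass through $n\le3$ given points with abscissas in $(-1,1]$, two explicit mixtures of binary symmetric channels are extremal at every $\rho>-1$. For $n\le2$ the abscissas may lie in $(-1,3]$, and extremality then holds on that interval. Points may coincide, so that capacity, dispersion and cut-off rate can be prescribed together. The constants $1$ and $3$ cannot be raised. On every interval of $\rho$, the corresponding statement is false for all sufficiently large $n$.

## I. Introduction

The capacity, the dispersion and the cut-off rate of a channel $W$ are all read from one curve, Gallager's function $E_0(\rho,W)$ [2]. The error exponents depend on the whole curve. It is therefore natural to ask how tightly a few measurements of the curve confine the rest of it.

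For binary input discrete memoryless channels (B-DMCs) with uniform input, Alsan [1] considered one measurement. Among the curves through a given point, she proved that those of the binary erasure channel (BEC) and the binary symmetric channel (BSC) have extremal values, and extremal slopes, in certain ranges of $\rho$. Her theorem contains results of Arıkan and Telatar [3] and of Guillén i Fàbregas, Land and Martinez [4]. Sakai and Iwata [5] later gave sharp bounds between conditional Rényi entropies of two orders, also for larger alphabets.

Each of these results imposes one condition on the curve. Here we impose up to three. We identify the extremal channels, bound both $E_0$ and its slope in explicit ranges of $\rho$, and recover the theorem of [1] for curves through a common point. We also show that the constant $3$ of [1], described there as conservative, is the best constant valid for all channels. Finally, we prove that the pattern found for one, two and three conditions breaks down when the number of conditions is large.

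The framework is the classical theory of Chebyshev systems and total positivity [8]–[10]. Ramezani [6] applied Chebyshev systems to the extremality of the BEC and the BSC for error exponents. Jiang et al. [7] solved related moment problems, with an additional second moment constraint, in information combining. The work in this paper lies in proving, and disproving, the determinant inequalities that this theory requires for $E_0$.

Section II collects definitions and tools. Section III states and proves the results, and Section IV concludes. The analytic lemmas are proved in the Appendices.

## II. Preliminaries

### A. Definition of $E_0$ and the Error Exponents

Inputs are uniform and logarithms are natural. For $\rho>-1$ put $\alpha=1/(1+\rho)$ and

$$E_0(\rho,W)=-\log\sum_y\Big[\tfrac12W(y|0)^{\alpha}+\tfrac12W(y|1)^{\alpha}\Big]^{1+\rho},\qquad R(\rho,W)=\partial_\rho E_0(\rho,W).$$

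The symmetric capacity is $R(0,W)$, the dispersion is $-\partial_\rho^2E_0(0,W)$, and the cut-off rate is $E_0(1,W)$. The random coding exponent $E_r(R,W)$ is the supremum of $E_0(\rho,W)-\rho R$ over $0\le\rho\le1$. The sphere packing exponent $E_{sp}(R,W)$ is the supremum over $\rho\ge0$.

### B. An Integral Representation of $E_0$

We start from the representation of [3], used also in [1]. With $Z_W=|2\,\mathbb P(X=0\mid Y)-1|$,

$$e^{-E_0(\rho,W)}=G_W(\rho):=\mathbb E\,g(\rho,Z_W),\qquad g(\rho,z)=\Big(\tfrac12(1+z)^\alpha+\tfrac12(1-z)^\alpha\Big)^{1/\alpha}.$$

Two channels are *equivalent* if their variables $Z$ have the same law. Every finitely supported law on $[0,1]$ occurs: draw $Z$, reveal it to the receiver, and use a BSC with crossover probability $(1-Z)/2$.

The power mean $g$ is non-increasing in $\rho$, and the $\ell_\alpha$ norm $2^{1+\rho}g$ is non-decreasing. Hence

$$0\le R(\rho,W)\le\log2. \tag{1}$$

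Let $\gamma(\rho,z)=\frac{1+\rho}{\rho}(1-g(\rho,z))$, extended analytically to $\rho=0$. Define

$$N(\rho,u)=\cosh^{\rho-1}\!\Big(\frac u{1+\rho}\Big),\qquad M(\rho,\tanh u)=\int_0^uN(\rho,w)\cosh w\,dw .$$

**Lemma 1.** For $z\in[0,1]$ we have $\gamma(\rho,z)=\int_0^zM(\rho,x)\,dx$. This identity may be differentiated in $\rho$ under the integral any number of times.

*Proof.* Both $\gamma$ and $\partial_z\gamma$ vanish at $z=0$. For $z=\tanh u$,

$$\partial_z^2\gamma=(1-z^2)^{\alpha-2}\Big(\tfrac12(1+z)^\alpha+\tfrac12(1-z)^\alpha\Big)^{\rho-1}=N(\rho,u)\cosh^3u .$$

Integrate twice, using $dz=du/\cosh^2u$. Locally uniformly in $\rho$, each $\partial_\rho^jN$ is $O(e^{(1-\delta)u})$ for some $\delta>0$, so dominated convergence applies. ∎

### C. The Extremal Channels

Let $\mathcal L_n$ and $\mathcal U_n$ be the classes of channels whose $Z$ is supported in a set of the following form, where the $z_i\in[0,1]$ are arbitrary.

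| $n$ | $\mathcal L_n$ | $\mathcal U_n$ |
|---|---|---|
| 1 | $\{z_1\}$: a BSC | $\{0,1\}$: a BEC |
| 2 | $\{0,z_1\}$: a BSC with erasures | $\{z_1,1\}$: a BSC mixed with a noiseless channel |
| 3 | $\{z_1,z_2\}$: a mixture of two BSCs | $\{0,z_1,1\}$: a BSC mixed with a BEC |

For larger $n$, passing from $n$ to $n+2$ adds one arbitrary point.

Given *nodes* $\rho_1,\dots,\rho_n>-1$, not necessarily distinct, put

$$\omega(\rho)=\rho\prod_{i=1}^n(\rho-\rho_i).$$

A channel $V$ *matches* $W$ if $(E_0(\rho,V)-E_0(\rho,W))/\omega(\rho)$ has no pole in $(-1,\infty)$. At the zeros of $\omega$, this quotient is then defined by continuity. For distinct nonzero nodes, matching means that the two curves meet at the nodes. A repeated node also prescribes derivatives. In particular, one node at $0$ prescribes the capacity, and a second prescribes the dispersion.

### D. Facts about Chebyshev Systems

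We write $f[x_1,\dots,x_i]$ for divided differences, with the usual convention at repeated points. The determinant $\det(f_j[x_1,\dots,x_i])_{i,j\le p}$ is symmetric in $x_1,\dots,x_p$.

**Fact 1** (Pólya [9]; [8, Ch. XI]). Let $f_1,\dots,f_p$ be smooth on an interval. Suppose that the Wronskian of $f_1,\dots,f_j$ is positive there for each $j\le p$. Then $\det(f_j[x_1,\dots,x_i])>0$ for all $x_1,\dots,x_p$ in the interval. In particular, a nontrivial linear combination has at most $p-1$ zeros, counted with multiplicity.

The *index* of a finitely supported law on $[0,1]$ is its number of atoms, with atoms at $0$ and $1$ counted as one half.

**Fact 2** (Markov–Krein; [8, Ch. II]). Let $f_0=1,f_1,\dots,f_n$ be continuous on $[0,1]$, with $\det(f_i(z_j))>0$ whenever $z_0<\dots<z_n$. A law of index greater than $n/2$ has the same expectations of the $f_i$ as two laws of index $(n+1)/2$, one with an atom at $1$ and one without.

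## III. Extremality Results

Call a list of $p$ numbers in $(-1,\infty)$, repetitions allowed, *admissible* if

- **(A)** $p\le4$ and at most one entry exceeds $1$, or
- **(B)** $p\le3$ and no entry exceeds $3$.

Sublists of admissible lists are admissible.

**Theorem 1.** Let $n\in\{1,2,3\}$, let the nodes $(\rho_1,\dots,\rho_n)$ be admissible, and let $W$ be a B-DMC. There exist $L\in\mathcal L_n$ and $U\in\mathcal U_n$ matching $W$. Any such channels satisfy the following.

*(Part 1)* If $(\rho_1,\dots,\rho_n,\rho)$ is admissible, then

$$\frac{E_0(\rho,L)-E_0(\rho,W)}{\omega(\rho)}\le0\le\frac{E_0(\rho,U)-E_0(\rho,W)}{\omega(\rho)}. \tag{2}$$

In particular, if no node exceeds $1$, then (2) holds for every $\rho>-1$.

*(Part 2)* Put $\bar\rho=3$ for $n\le2$ and $\bar\rho=1$ for $n=3$. Suppose that $\rho$ and all nodes lie in $(-1,\bar\rho]$. If $\rho$ is a zero of $\omega$, or lies outside the convex hull of these zeros, then

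$$\omega'(\rho)R(\rho,L)\le\omega'(\rho)R(\rho,W)\le\omega'(\rho)R(\rho,U). \tag{3}$$

Each inequality in (2) is strict unless the two channels in it are equivalent. The same is true of (3) when $\omega'(\rho)\ne0$.

**Remark 1.** Mixtures of $L$ and $U$ also match $W$. Thus, under the hypothesis of Part 1, the values of $E_0(\rho,\cdot)$ over all matching channels form exactly the interval between $E_0(\rho,L)$ and $E_0(\rho,U)$.

**Remark 2.** The case $n=1$ gives all conclusions of [1, Theorem 1] with equality in its hypothesis. It adds slope bounds when $\rho_1,\rho\in(-1,3]$ have opposite signs.

**Corollary 1.** Let $W$ be a B-DMC and $R\ge0$.

1. There are $L\in\mathcal L_2$ and $U\in\mathcal U_2$ with the capacity and dispersion of $W$. They satisfy $E_r(R,L)\le E_r(R,W)\le E_r(R,U)$, and likewise for $E_{sp}$.
2. There are $L\in\mathcal L_3$ and $U\in\mathcal U_3$ with the capacity, dispersion and cut-off rate of $W$. They satisfy $E_r(R,U)\le E_r(R,W)\le E_r(R,L)$.

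*Proof.* Apply Part 1 with $\omega=\rho^3$ and with $\omega=\rho^3(\rho-1)$. ∎

The next corollary covers the slope between $0$ and a single node, a case not treated in [1].

**Corollary 2.** Let $\rho_1,\rho\in(-1,3]$ be distinct and nonzero. Over the B-DMCs with a given value of $E_0(\rho_1,\cdot)$, the infimum and supremum of $R(\rho,\cdot)$ are unchanged if we restrict to $\mathcal L_2\cup\,\mathcal U_2$.

*Proof.* Apply Part 2 with the nodes $(\rho_1,\rho)$. ∎

### A. Convexity Lemmas

The next two lemmas replace the ordinary convexity used in [1] by convexity of higher order. Let $\tau_p=\det(\partial_\rho^i\partial_u^jN)_{0\le i,j<p}$.

**Lemma 2.** For $u>0$, the determinants $\tau_1,\tau_2,\tau_3$ are positive when $-1<\rho\le3$, and $\tau_4$ is positive when $-1<\rho\le1$.

**Lemma 3.** If $(\rho_1,\dots,\rho_p)$ is admissible and $0<z_1<\dots<z_p<1$, then $\det\big(M[\rho_1,\dots,\rho_i](z_j)\big)>0$.

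For the slopes we need one more lemma.

**Lemma 4.** For $0<z<1$, the function $|\partial_zg|$ is non-decreasing in $\rho\in(0,3]$, and $2^\rho|\partial_zg|$ is non-increasing in $\rho\in(-1,0)$.

### B. Proof of Theorem 1

Put $J_W(\rho)=\mathbb E\,\gamma(\rho,Z_W)=\frac{1+\rho}\rho(1-G_W(\rho))$. The difference $E_0(\rho,V)-E_0(\rho,W)$ is $\rho(J_V-J_W)$ times a positive analytic function. So $V$ matches $W$ exactly when the functions $\gamma[\rho_1,\dots,\rho_i]$, $i\le n$, have equal expectations under the two laws.

*Existence.* Consider these functions together with the constant $1$, evaluated at $z_0<\dots<z_n$. Subtracting consecutive columns writes their determinant as an integral of the determinant in Lemma 3. It is therefore positive, and Fact 2 provides $L$ and $U$ when the law of $Z_W$ has index greater than $n/2$. Otherwise $W$ itself belongs to both classes.

*Part 1.* Let $(V,\varepsilon)$ be $(U,+1)$ or $(L,-1)$, and assume that $V$ is not equivalent to $W$. On $[0,1)$ put

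$$f(z)=\mathbb P(Z_V>z)-\mathbb P(Z_W>z).$$

Consider the set in the table that supports $Z_V$. The function $f$ is nonnegative to the left of this set, non-decreasing between consecutive points of it, and nonpositive to its right. In each of the six cases, $[0,1)$ therefore splits into consecutive, possibly empty, intervals $I_0,\dots,I_n$ with $\varepsilon(-1)^{n-j}f\ge0$ on $I_j$. By Lemma 1,

$$\varepsilon(J_V-J_W)=\Phi:=\sum_{j=0}^n(-1)^{n-j}\phi_j,\qquad\phi_j(\rho)=\int_{I_j}|f(z)|\,M(\rho,z)\,dz .$$

Take any $p$ of the nonzero $\phi_j$, in increasing order of $j$, and an admissible list $(x_1,\dots,x_p)$. Multilinearity and Lemma 3 give

$$\det\big(\phi_j[x_1,\dots,x_i]\big)>0. \tag{4}$$

Some $\phi_j$ is nonzero, and $\Phi[\rho_1,\dots,\rho_i]=0$ for $i\le n$. If only $p\le n$ of the $\phi_j$ were nonzero, the first $p$ of these equations would contradict (4). So all are nonzero.

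Now take (4) for the list $(\rho_1,\dots,\rho_n,\rho)$. Replacing $\phi_n$ by $\Phi$ does not change the determinant. Expanding along that column gives $\Phi[\rho_1,\dots,\rho_n,\rho]$ times a positive minor. Hence

$$\frac{\Phi(\rho)}{\prod_i(\rho-\rho_i)}=\Phi[\rho_1,\dots,\rho_n,\rho]>0,$$

which is the strict form of (2).

*Part 2.* Let $D=E_0(\cdot,V)-E_0(\cdot,W)$. At a zero of $\omega$ we have $D'=\omega'\cdot(D/\omega)$, so Part 1 applies. Suppose now that $\rho$ lies outside the convex hull of the zeros.

By (4), the Wronskians of $\phi_0,\dots,\phi_j$ are positive on $(-1,\bar\rho]$. Dividing them by $\phi_0^{j+1}$ gives the Wronskians of $(\phi_1/\phi_0)',\dots,(\phi_j/\phi_0)'$. By Fact 1, $(\Phi/\phi_0)'$ has at most $n-1$ zeros there. Rolle's theorem places $n-1$ zeros in the convex hull of the nodes. So the derivative of $\log|\Phi/\phi_0|$ is positive to the right of the nodes and negative to their left.

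Put $\Delta=G_W-G_V$, which has the sign of $\varepsilon\omega$. Then

$$|\Delta|=\Big|\frac{\Phi}{\phi_0}\Big|\int_{I_0}|f|\,|\partial_zg|\,dz,\qquad D'=\frac{\Delta}{G_W}\Big(\frac{\Delta'}\Delta+R(\rho,V)\Big).$$

By Lemma 4, $\Delta'/\Delta>0$ to the right of all zeros of $\omega$, and $\Delta'/\Delta<-\log2$ to their left. By (1), $D'$ has the sign of $\varepsilon\omega$ on the right and of $-\varepsilon\omega$ on the left. In both cases this is the sign of $\varepsilon\omega'$. ∎

### C. Extremality of Rényi Entropies

Let $X$ be binary with any prior, and let $Y$ take finitely many values. Arimoto's conditional entropy [11] is $H_\alpha(X|Y)=\log2+\rho^{-1}\log\mathbb E\,g(\rho,Z)$, with the limit taken at $\rho=0$. Part 1 therefore reads as follows.

**Corollary 3.** Let $\alpha_1,\dots,\alpha_n,\beta\in(0,\infty)$ be distinct. Suppose that $n\le3$ and at most one of them is below $1/2$, or that $n\le2$ and none is below $1/4$. Among pairs with binary $X$ and given attainable values of $H_{\alpha_i}(X|Y)$, the quantity $H_\beta(X|Y)\prod_i(\alpha_i-\beta)$ is maximized by a channel in $\mathcal L_n$ and minimized by a channel in $\mathcal U_n$, each with uniform input.

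### D. Interpretation and Limits of the Extremality Results

The curves of $L$ and $U$ enclose a band that pinches at $0$ and at the nodes. They exchange sides at each zero of $\omega$ of odd multiplicity.

As a numerical illustration, capacity $1/2$ bit allows cut-off rates from about $0.299$ to $0.415$ bits. Suppose that the dispersion is also known to be $0.3$ nats². Then $L$ erases with probability about $0.368$ and otherwise acts as a BSC$(0.033)$. The channel $U$ is noiseless with probability about $0.253$ and otherwise acts as a BSC$(0.175)$. The range of the cut-off rate shrinks to about $[0.328,0.351]$ bits.

We now show where this picture ends. We say that (2) *fails* for given nodes and $\rho$ if it is violated by some B-DMC $W$ and some matching channel in $\mathcal L_n$ or $\mathcal U_n$.

**Theorem 2.**

*(Part 1)* Let $-1<a<b$ satisfy $\frac1{1+a}+\frac1{1+b}<\frac12$, and let $n\ge1$. There are nodes, consisting of $n-1$ numbers in $(-1,0)$ and one of $a,b$, for which (2) fails at points $\rho$ arbitrarily close to $a$. Consequently, neither the threshold $1$ in (A) nor the threshold $3$ in (B) can be raised.

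*(Part 2)* For every nonempty open interval $I\subset(-1,\infty)$ and all sufficiently large $n$, (2) fails for some $n$ nodes in $I$ and some $\rho\in I$.

The second part rests on the following lemma.

**Lemma 5.** Fix $\rho_0>-1$. For all large $p$, some real linear combination of the functions $\partial_\rho^ig(\rho_0,\cdot)$, $0\le i<p$, changes sign more than $p$ times on $(0,1)$.

*Proof of Theorem 2.* We first describe an obstruction to (2). Let $\rho_1,\dots,\rho_p$ be distinct and nonzero, with $p\ge2$. Suppose that a nontrivial combination of $1,g(\rho_1,\cdot),\dots,g(\rho_p,\cdot)$ has $p+1$ zeros in $[0,1)$. Suppose also that $p$ is even or that one of the zeros is $0$.

The matrix of these functions at the zeros is singular, so a nonzero signed measure on the zeros annihilates them all. Its normalized positive and negative parts define two channels whose curves meet at every $\rho_i$. Counting atoms shows that one of them, say $L$, lies in $\mathcal L_{p-1}$. Call the other $W$.

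The two curves are not identical. Let $\tanh u_*$ be the largest atom of the signed measure. Since $g(\rho,\tanh u)=\cosh^{1/\alpha}(\alpha u)/\cosh u$, the difference $G_L-G_W$ is analytic in the strip $|\operatorname{Im}\alpha|<\pi/(2u_*)$. Let $\alpha=it$ with $t\uparrow\pi/(2u_*)$. The term of the largest atom is a nonzero multiple of $\exp(-\frac it\log\cos tu_*)$, which has no limit, while all other terms converge.

The intersections of the curves are therefore isolated. Form $p-1$ nodes by omitting either $\rho_1$ or $\rho_2$. Between $\rho_1$ and $\rho_2$, the two resulting polynomials $\omega$ have opposite signs. So for one of these choices, (2) fails with $n=p-1$ arbitrarily close to $\rho_1$. If $p$ is even, then $L\in\mathcal L_p\cap\mathcal U_p$, and (2) also fails there with all $p$ nodes.

*Part 1.* Let $\Gamma=\det(1-g(\rho_i,z_j))$, for $0<z_1<\dots<z_p<1$. We claim that $\Gamma$ takes both signs for the list $(a,b)$.

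We have $\log N=\frac12\alpha(1-2\alpha)u^2+O(u^4)$ near $0$, and $\log N=(1-2\alpha)u+O(1)$ at infinity. The hypothesis gives $N(b,u)<N(a,u)$ for small $u>0$, while $N(b,u)/N(a,u)\to\infty$. So $\gamma(b,z)/\gamma(a,z)$ tends to $1$ as $z\to0$ and is below $1$ for small $z$. It is increasing near $z=1$, because $M(b,z)/M(a,z)\to\infty$ and both functions $\gamma$ have finite positive limits. This proves the claim.

Next adjoin the limiting function $g(-1,z)=1+z$ and a small point $z_0$. The new determinant is $-z_0\Gamma+O(z_0^2)$, so it takes both signs. It still does when $-1$ is replaced by a nearby parameter. Repeating this step gives $p=n+1$ distinct parameters for which $\Gamma$ takes both signs, and hence vanishes somewhere. The obstruction applies, with zeros $0,z_1,\dots,z_p$.

For the last assertion, take $a$ just above $1$ and $b$ large, or take $a$ and $b$ just above $3$.

*Part 2.* Choose a nonzero $\rho_0\in I$, and let $p$ be the even member of $\{n,n+1\}$. In Lemma 5, approximate the derivatives by divided differences at $p$ distinct parameters near $\rho_0$. The sign changes persist, so the obstruction applies. ∎

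## IV. Conclusions

For B-DMCs with uniform input, we have found the exact range of $E_0(\rho)$ under one, two or three interpolation conditions, whenever the nodes and $\rho$ form an admissible list. The extremal channels do not depend on $\rho$. The same description fails for large $n$ on every interval, including the random coding interval $[0,1]$. We have not determined the least $n$ for which it fails on $[0,1]$; by Theorem 1, this number is at least four.

## Appendices

The four appendices prove Lemmas 2, 3, 4 and 5, in that order.

### Appendix I: Proof of Lemma 2

**Elementary estimates.** For $y>0$ define

$$\eta=\frac y{\sinh y},\quad\nu=y\tanh\frac y2,\quad m=\nu+2\eta=y\coth\frac y2,\quad k=\frac{\nu+\eta-1}\nu,\quad\lambda=k\eta .$$

Here and in Appendix II, a prime denotes differentiation in $v=2\log\cosh(y/2)$, so that $y\,d/dy=\nu\,d/dv$. With $\mu=-\lambda'$, direct differentiation gives

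$$\eta'=-\lambda,\qquad\nu'=1+\eta,\qquad m'=1+\eta-2\lambda=m-mk,$$

$$\nu k'=1+\eta-k(1+2\eta),\qquad\nu\mu=\eta(\nu+3\lambda-2).$$

We have $0<\eta<1$, $m\ge2$, and

$$3(1-\eta)\le\nu,\qquad\eta\nu\le(1-\eta)(1+2\eta),\qquad\eta(\nu-2)\le\tfrac13. \tag{5}$$

The first two are the hyperbolic Cusa and Wilker inequalities. They read $3(\sinh y-y)\le y(\cosh y-1)$ and $y^2(1+\cosh y)\le\sinh^2y+y\sinh y$, and both hold coefficient by coefficient. For the third, use $\nu\le y$. When $y\ge2$ we have $\sinh y\ge0.49e^y$ and $y(y-2)e^{-y}<0.16$, the maximum being at $y=2+\sqrt2$.

It follows that

$$\tfrac23\le k\le\frac{1+\eta}{1+2\eta},\quad\lambda\le\frac{1+\eta}3,\quad0<m'\le1-\frac\eta3,\quad\frac\lambda2\le\mu\le k\lambda,\quad m\eta\le2\sqrt\eta. \tag{6}$$

The first three statements are immediate from (5). They give $k'\ge0$, so $\mu=k\lambda-\eta k'\le k\lambda$. For the rest, put $d=\nu+6\lambda-\eta-3\ge\nu-3(1-\eta)\ge0$. Then $\nu(2\mu-\lambda)=\eta d$ and $m(\log(m^2\eta))'=-d$, and $m^2\eta\to4$ as $y\to0$.

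**The determinants.** With $\tau_0=1$, Sylvester's identity gives

$$\tau_{p+1}\tau_{p-1}=\tau_p^2\,\partial_\rho\partial_u\log\tau_p \tag{7}$$

wherever $\tau_p>0$. Use the coordinates $y=2u/(1+\rho)$ and $c=(1-\rho)/2$, with primes taken at fixed $c$. Put

$$\zeta=c\eta,\qquad\sigma=\frac\nu{(1+\rho)u},\qquad\mathcal D=y\,\partial_y+(1-c)\,\partial_c .$$

Since $\mathcal D=-(1+\rho)\partial_\rho$ at fixed $u$, we have $\partial_\rho\partial_uf=-\sigma(\mathcal Df)'$. Moreover $\zeta'=-k\zeta$, $\mathcal D\zeta=\eta-(\eta+\nu)\zeta$, and $(\mathcal D\log\sigma)'=-\lambda$.

From $\log N=-cv$ we get $(\mathcal D\log N)'=-(1+\zeta)$. Hence

$$\tau_2=N^2\sigma(1+\zeta).$$

This is positive for $-1<\rho\le3$, because then $|\zeta|\le\eta<1$.

Next, $\mathcal D\log(1+\zeta)=m/(1+\zeta)-\eta-\nu$, so

$$-(\mathcal D\log\tau_2)'=3+\eta+2\zeta-\frac{m'+m\zeta}{(1+\zeta)^2}.$$

By (7), $\tau_3=N^3\sigma^3r$, where

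$$r=2+2\lambda+(8-\nu)\zeta+(7+\eta)\zeta^2+2\zeta^3 .$$

If $0\le\zeta\le\eta$, then (5) gives $\nu\zeta\le2\zeta+\frac13$, so $r>0$. If $\zeta=-a$ with $0<a\le\eta$, then $r\ge2-\frac{20}3a+6a^2>0$. Thus $\tau_3>0$ for $-1<\rho\le3$.

Applying $\mathcal D$ to $r$ gives

$$\begin{aligned}\mathcal Dr={}&\eta(12-3\nu-6\lambda)+(\nu^2-9\nu+6\eta+2\eta^2)\zeta\\&-(7\eta+3\eta^2+14\nu+3\eta\nu)\zeta^2-6(\eta+\nu)\zeta^3\\={}&mh-3(\eta+\nu)r,\end{aligned}$$

where $h=6+3\eta+(15-2\nu+\eta)\zeta+7\zeta^2$. Put $t=h/r$. By (7), $\tau_4>0$ is equivalent to

$$(mt)'<3(2+\eta+\zeta). \tag{8}$$

We prove (8) for $-1<\rho\le1$, where $0\le\zeta\le\eta$. We use $t'=(h'-tr')/r$ and

$$\begin{aligned}-h'&=3\lambda+(4+2\lambda+15k-2\nu)\zeta+14k\zeta^2,\\-r'&=2\mu+(2+8k-\nu)\zeta+(14k+3\lambda)\zeta^2+6k\zeta^3 .\end{aligned}$$

*Case $y\le8$.* Here $\nu<8$, so $r\ge2$. Also $r'\le0$, since $2+8k-\nu=1+\eta+k(8-\nu)$. Further $t\le3$, since

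$$3r-h=6\lambda-3\eta+(9-\nu-\eta)\zeta+(14+3\eta)\zeta^2+6\zeta^3\ge0 .$$

Therefore $rt'\le h'-3r'=6\mu-3\lambda+\zeta S$, with

$$S=2+9k-2\lambda-\nu+(28k+9\lambda)\zeta+18k\zeta^2 .$$

We claim that $S\le\frac72r$. Indeed,

$$\tfrac72r-S\ge\big[5+\nu-9k(1-\eta)\big]+\big[28(1-k)-9\lambda\big]\zeta-\tfrac72\nu\zeta+\tfrac{13}2\zeta^2 .$$

The first bracket equals $5-9(1-\eta)+\nu+9(1-\eta)^2/\nu$, which is at least $2+3\eta$ by the AM–GM inequality. The second is nonnegative, because $1-k\ge\eta/3$. Using $\nu\zeta\le2\zeta+\frac13$, the right side is at least $\frac56-4\zeta+\frac{13}2\zeta^2>0$.

By (6), $6\mu-3\lambda\le3\eta/(1+2\eta)$ and $m't\le3-\eta$. Hence

$$\begin{aligned}(mt)'-3(2+\eta+\zeta)&\le-3-4\eta+\frac{3m\eta}{2(1+2\eta)}+\Big(\frac72m-3\Big)\zeta\\&\le-3+\frac{3\sqrt\eta}{1+2\eta}+7(\sqrt\eta-\eta)\\&\le-3+\frac3{2\sqrt2}+\frac74<0 .\end{aligned}$$

*Case $y\ge8$.* By monotonicity and evaluation at $y=8$,

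$$\eta<0.006,\qquad\nu\eta<m\eta=\frac{y^2}{\cosh y-1}<0.05,\qquad m\nu\eta=\frac{y^3}{\sinh y}<0.35 .$$

These give $r>1.95$ and $0<h<7$, so $0<t<4$. They also give $h'\le2\nu\eta$ and $-r'\le13\eta$. Thus $(mt)'\le4+(0.7+2.6)/1.95<6$, which proves (8). ∎

### Appendix II: Proof of Lemma 3

Fix $u>0$ and put $f_j(\rho)=\partial_u^jN(\rho,u)$. For a list $\Lambda=(\rho_1,\dots,\rho_p)$ let $T(\Lambda)=\det(f_{j-1}[\rho_1,\dots,\rho_i])$, with $T(\emptyset)=1$.

It suffices to prove $T(\Lambda)>0$ for all admissible $\Lambda$ and all $u>0$. Fact 1, applied in $u$, then gives $\det(N[\rho_1,\dots,\rho_i](w_j))>0$ for $0<w_1<\dots<w_p$. Multiply by $\prod_j\cosh w_j$ and integrate over $z_{j-1}<\tanh w_j<z_j$, with $z_0=0$. The result is the determinant in the lemma.

Lemma 2 and Fact 1, applied in $\rho$, give $T(\Lambda)>0$ in case (B), and in case (A) when no entry exceeds $1$. It remains to treat lists with exactly one entry $\rho>1$.

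**Moving the other entries to $1$.** Let $\Lambda$ have $p\le3$ entries, all at most $1$. Let $Q_\Lambda$ be the unique function in $f_p+\operatorname{span}(f_0,\dots,f_{p-1})$ that vanishes on $\Lambda$, with multiplicities. Then

$$Q_\Lambda(\rho)=\frac{T(\Lambda,\rho)}{T(\Lambda)}\prod_{x\in\Lambda}(\rho-x),$$

and we must show that $Q_\Lambda>0$ on $(1,\infty)$.

Suppose $\Lambda=(\Lambda_0,a)$ with $a<1$. By uniqueness, $Q_{\Lambda_0,a}=Q_{\Lambda_0,1}+\kappa Q_{\Lambda_0}$ for a constant $\kappa$. Dividing by $\prod_{x\in\Lambda_0}(\rho-x)$ and letting $\rho\to1$ shows that $\kappa>0$. By induction on the number of entries different from $1$, we may assume $\Lambda=(1,\dots,1)$.

We use the functions of Appendix I, with subscripts indicating their arguments. At $\rho=1$,

$$N=1,\qquad\partial_\rho N=\tfrac12v_u,\qquad\partial_\rho^2N=\tfrac14v_u^2-\tfrac12\nu_u .$$

Let a dot denote differentiation in $v_u$. This change of variable preserves the signs of Wronskians. The second derivative of the last function is $(1+\lambda_u)/2$. So, with $F=N(\rho,\cdot)>0$ and $\rho>1$, we must prove

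$$\dot F>0,\qquad\ddot F>0,\qquad\frac d{dv_u}\,\frac{\ddot F}{1+\lambda_u}>0. \tag{9}$$

Put $b=(\rho-1)/2$ and $y=u/(1+b)$, so that $F=e^{bv_y}$. Put $A=b\nu_y$ and $B=A+\eta_y-\eta_u$, so that $B>A>0$. Then $\dot F=FA/\nu_u$ and $\ddot F=\dot FB/\nu_u$. This proves the first two inequalities.

**The third inequality for $1<\rho\le2$.** Let $\theta=u\,d/du$, $\beta=\nu\mu/(1+\lambda)$ and $K=\int_{v_y}^{v_u}\nu\mu\,dv$. Since $(\nu\lambda)'=(1+\eta)\lambda-\nu\mu$,

$$\theta B=A(1+\eta_y)+\nu_u\lambda_u-\nu_y\lambda_y\ge(1+\eta_u)B-K .$$

Consequently

$$\theta\log\frac{\ddot F}{1+\lambda_u}=B+\frac{\theta B}B-(1+\eta_u)+\beta_u\ge B+\beta_u-\frac KB .$$

It suffices to show that $K<\beta_uB+B^2$. By (5) and (6),

$$(\nu\mu)'=-\lambda(\nu-2)-3\lambda^2-3\eta\mu+\eta(1+\eta)\ge-\tfrac13-6\lambda^2+\lambda(1+2\eta)\ge-\tfrac13-\lambda .$$

As $\lambda$ is decreasing and at most $2/3$, this gives $\beta'\ge-\frac35$.

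Use the variable $\xi=v-\eta$, for which $d\xi=(1+\lambda)\,dv$. Then $K=\int\beta\,d\xi$ over an interval of length $\ell=v_u-v_y+\eta_y-\eta_u$, and $d\beta/d\xi\ge-\frac35$. So $K\le\beta_u\ell+\frac3{10}\ell^2$.

Since $\tanh x/x$ is decreasing, $v_u-v_y\le(1+b/2)A$ and $\nu_u\le(1+b)^2\nu_y$. With $b\le\frac12$, it follows that

$$\ell\le B+\tfrac12bA\le\tfrac54B,\qquad\beta_u\le\tfrac25\nu_u\le\tfrac9{10}\nu_y .$$

Therefore $K\le\beta_uB+\frac9{20}A^2+\frac{15}{32}B^2<\beta_uB+B^2$.

**The third inequality for $\rho\ge2$.** Since $\lambda$ is decreasing, it suffices to prove $\dddot F>0$. The first three derivatives of $u^2$ in $v_u$ are $2m$, $2m'$ and $2(2\mu-\lambda)$. By (6), the first two are positive and the third is nonnegative. By the chain rule, it suffices to show that the first three derivatives of $F$ in $u^2$ are positive.

Write $F=\cosh^qx$, with $q=\rho-1\ge1$ and $x=u/(1+\rho)$. With $\partial=x^{-1}d/dx$ and $a=\tanh x/x$,

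$$\partial F=qFa,\qquad\partial^2F=qF\,[qa^2+\partial a],\qquad\partial^3F=qF\,[q^2a^3+3qa\,\partial a+\partial^2a].$$

At $q=1$ both brackets are positive, because $\cosh x$ is a power series in $x^2$ with positive coefficients. At fixed $x$, the first bracket increases with $q$. For $q\ge1$, the $q$-derivative of the second is at least

$$a(2a^2+3\,\partial a)=\frac{a^2}{x^2}\big(\nu_{2x}-3(1-\eta_{2x})\big)\ge0$$

by (5). This completes the proof of (9). ∎

### Appendix III: Proof of Lemma 4

For $0<\rho\le3$ we have $|\partial_zg|=\frac\rho{1+\rho}M$. With $x=u/(1+\rho)$,

$$\partial_\rho\log N=\log\cosh x-\frac{\rho-1}{\rho+1}\,x\tanh x\ge\log\cosh x-\tfrac12x\tanh x\ge0 .$$

The last expression vanishes at $0$ and has derivative $\frac12(\tanh x-x/\cosh^2x)\ge0$. Hence $M$ is non-decreasing in $\rho$, and the first claim follows.

For $-1<\rho<0$ we have $\alpha>1$. With $\ell=\log\frac{1+z}{1-z}$,

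$$2^{1+\rho}\,\partial_zg=(1+e^{-\alpha\ell})^\rho\,(1-e^{-(\alpha-1)\ell})>0 .$$

Using $e^x-1\le xe^x$, the logarithmic derivative in $\rho$ satisfies

$$\log(1+e^{-\alpha\ell})+\frac{\rho\alpha^2\ell}{e^{\alpha\ell}+1}-\frac{\alpha^2\ell}{e^{(\alpha-1)\ell}-1}\le e^{-\alpha\ell}-\frac{\alpha^2}{\alpha-1}\,e^{-(\alpha-1)\ell}<0 .\qquad∎$$

### Appendix IV: Proof of Lemma 5

We expand $g$ in a binomial series. We then choose a combination in which the first nonconstant term dominates almost everywhere, while the second dominates on a window where it oscillates faster.

**Choice of a weight.** Put $t(x)=\sqrt{2/x-1}$ on $(0,2)$. Then $\int_0^2t(x)\,dx=\pi$, and $2t(2x)>t(x)$ for $x<2/3$. We can therefore choose finite unions of compact intervals $\mathcal X_1\subset(0,2)\setminus[\frac14,\frac13]$ and $\mathcal X_2\subset[\frac14,\frac13]$, avoiding all points $2/j$ with $j\in\mathbb N$, such that

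$$\Omega:=\int_{\mathcal X_1}t(x)\,dx+\int_{\mathcal X_2}2t(2x)\,dx>\pi .$$

Fix an integer $j_0$ with $j_0x\ge4$ on $\mathcal X=\mathcal X_1\cup\mathcal X_2$.

Take a continuous $\psi:[0,2]\to[0,1]$ that equals $0$ on $[\frac14,\frac13]$ and $1$ on $\mathcal X_1\cup[\frac12,2]$. Let $P_0(x)$ be $2-x$ times a sufficiently close real polynomial approximation of $\psi$. For $i=1,2$ and $x\in\mathcal X_i$, we then have $P_0(ix)>0$ and

$$P_0(ix)>|P_0(jx)|\quad\text{for all }j\ge1\text{ with }j\ne i\text{ and }jx<2. \tag{10}$$

Set $P(x)=xP_0(x)^q$, where the integer $q\ge j_0$ is fixed below.

**The combination.** Let $s=1+\rho_0$ and $\ell=p-\deg P$. Define

$$\Psi(x)=\frac1{2\pi\mathrm i}\oint_{|\xi-1|=1/2}(1+e^{-\ell x\xi})^{s/\xi}\,P\Big(\frac2{1-\xi^2}\Big)\Big(\frac{1+\xi}{1-\xi}\Big)^{\ell}d\xi .$$

With $z=\tanh(s\ell x/2)$ and $1+\rho=s/\xi$, the first factor equals $2^{1+\rho}g(\rho,z)/(1+z)$. The pole at $\xi=1$ has order $p$. So $(1+z)\Psi$ is a real linear combination of the functions in the lemma.

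Expand the first factor as $\sum_{j\ge0}\binom{s/\xi}je^{-j\ell x\xi}$. For large $\ell$, the term $j=0$ integrates to zero, since its integrand is rational, has no pole outside the circle, and is $O(\xi^{-2})$ at infinity.

On the circle, the binomial coefficients are $O(2^j)$, $\operatorname{Re}\xi\ge\frac12$, and $|(1+\xi)/(1-\xi)|\le5<e^2$. So the terms with $j>j_0$ have a sum that is exponentially small in $\ell$, uniformly on $\mathcal X$.

For $1\le j\le j_0$, the zero of $P$ at $2$ cancels the pole of the binomial coefficient at $\xi=0$. Since $P(0)=0$, the contour can be moved to the imaginary axis. The $j$-th term becomes

$$-\frac1{2\pi}\int_{-\infty}^\infty\binom{s/(\mathrm iw)}jP\Big(\frac2{1+w^2}\Big)e^{\mathrm i\ell(2\arctan w-jxw)}\,dw .$$

If $jx>2$, the phase has no stationary point, and integration by parts gives $O(1/\ell)$. If $jx<2$, it has the two nondegenerate stationary points $\pm t(jx)$, with complex conjugate contributions. The method of stationary phase then gives

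$$\ell^{-1/2}a_j(x)\,P(jx)\cos\big(\ell\,\vartheta(jx)+\varphi_j(x)\big)+O(1/\ell).$$

Here $\vartheta(x)=2\arctan t(x)-x\,t(x)$, so $d\vartheta/dx=-t(x)$. The functions $a_j$ and $\varphi_j$ are continuous and do not depend on $P$ or $\ell$. We have $a_j>0$, because the binomial coefficient does not vanish at a nonzero imaginary argument. All estimates are uniform on $\mathcal X$.

**Counting sign changes.** By (10) and compactness, we can fix $q$ so large that, on $\mathcal X_i$, the amplitude of the term $j=i$ exceeds twice the sum of the other amplitudes. For large $\ell$, the function $\Psi$ then has the sign of the dominant cosine wherever that cosine equals $\pm1$. It therefore changes sign at least $\ell\,\Omega/\pi-O(1)$ times. Since $\Omega>\pi$ and $p-\ell$ is fixed, this exceeds $p$ for all large $p$. ∎
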